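\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\cE{\mathcal{E}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}

\title{Bounded solutions to multiplicative Poisson equations under mixing: a short proof of the sharp bound, corrected in the critical case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the Pitera--Stettner criterion for solvability of the Multiplicative Poisson Equation (MPE), and we correct its critical case. Fix a bounded continuous reward $g$ and $\Lambda\in(0,1)$. We show that the MPE has a bounded continuous solution for every Feller kernel with Dobrushin coefficient at most $\Lambda$ if and only if $g(x)>\sup g+\ln\Lambda$ at every state $x$. This agrees with the original condition $\sup g-\inf g<-\ln\Lambda$, except when equality holds and the infimum is not attained. In that case a solution always exists, contrary to the original statement. The proof rests on one sign argument for a linear operator and uses no local contraction, entropy duality or fixed point theorem.
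\end{abstract}

\section{Introduction}

The aim of this paper is to determine, by elementary means, the rewards $g$ for which mixing alone guarantees a bounded solution to the \emph{Multiplicative Poisson Equation} (MPE)
\begin{equation}\label{eq:MPE}
w(x)+\lambda=g(x)+\ln\int_E e^{w(y)}\,\bP(x,dy),\quad x\in E.
\end{equation}
Such a solution identifies $\lambda$ as the long-run value $\lim_n\frac1n\ln\bE_x[\exp\sum_{i<n}g(x_i)]$ of the Markov chain $(x_i)$ with kernel $\bP$. For the role of this quantity in risk-sensitive control, see \cite{DiMSte1999,PitSte} and references therein.

Let $\spn{g}:=\frac12(\sup g-\inf g)$ and $k(\Lambda):=-\frac12\ln\Lambda$. The main theorem of Pitera and Stettner \cite[Theorem~4.1]{PitSte} concerns a fixed bounded continuous $g$ and $\Lambda\in(0,1)$. It states that \eqref{eq:MPE} has a bounded continuous solution for all Feller kernels that mix with constant $\Lambda$, in the sense of \eqref{A.1} below, exactly when $\spn{g}<k(\Lambda)$. We prove the sufficiency part in full, and the necessity part in every case in which it is true. It is false in precisely one case: if $\spn{g}=k(\Lambda)$ and $g$ does not attain its infimum, then a solution still exists for all these kernels. The argument for this case is omitted in \cite{PitSte}. We also show that the strict inequality is the right condition for all $g$ if the solutions are required to be bounded uniformly in the kernel. All our references to \cite{PitSte} are to the arXiv version, which we have not compared with the journal text.

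The existence proof in \cite{PitSte} has three stages. Following \cite{DiMSte1999}, the MPE operator is shown to be a local span contraction, by means of the dual representation of entropy and Esscher transforms. Following \cite{DiMSte2000}, its iterates are shown to be bounded in span. Banach's theorem is then applied. See \cite{Ste2023} for a related use of this scheme in a controlled setting. We replace the three stages by a direct estimate of the difference between consecutive iterates, which also covers the critical case. For necessity we extend the kernels of \cite[Example~3.1 and proof of Theorem~4.1]{PitSte} to the whole space by one formula. This makes the Feller property evident and removes the case analysis.

The closest ideas outside this framework come from Feynman--Kac semigroups. Reweighting a probability measure by $e^g$ is Lipschitz in total variation with constant $e^{2\spn{g}}$, see Giraud and Del Moral \cite[Lemma~6]{GirDel2017}. Hence the normalised flow of measures contracts when $\spn{g}<k(\Lambda)$, and another existence proof can be assembled from this fact and the product formula for the eigenfunction in \cite[(1.3)--(1.7)]{DelHorJas2023}. Our Lemma~\ref{lm:zero} should be regarded as a counterpart, for functions, of that Lipschitz estimate. Working with functions keeps the estimate linear, so that we need neither the nonlinear flow of measures nor its fixed point.

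Section~\ref{S:prelim} fixes the notation and assumptions. Section~\ref{S:estimate} contains the only lemma, and Section~\ref{S:main} the theorem and its proof. In Section~\ref{S:cons} we derive the version under minorisation and the uniform version, and we give an explicit example in the critical case.

\section{Preliminaries}\label{S:prelim}

Let $E$ be a non-empty metric space with Borel $\sigma$-field $\cE$. Local compactness and separability, assumed in \cite{PitSte}, will not be needed. We write $C(E)$ for the bounded continuous real functions on $E$, with supremum norm $\|\cdot\|$ and span semi-norm $\spn{\cdot}$. We write $\bC(E)$ for the Feller probability kernels, i.e. those for which $\bP f:=\int_E f(y)\bP(\cdot,dy)$ lies in $C(E)$ whenever $f$ does. A \emph{solution} to the MPE is a pair $(w,\lambda)\in C(E)\times\bR$ satisfying \eqref{eq:MPE}.

The \emph{mixing condition} with constant $\Lambda\in(0,1)$ reads
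\begin{equation}\tag{A.1}\label{A.1}
|\bP(x,B)-\bP(x',B)|\le\Lambda,\quad x,x'\in E,\ B\in\cE.
\end{equation}
Since $\bP f(x)=\inf f+\int_{\inf f}^{\sup f}\bP(x,\{f>t\})\,dt$, it yields Dobrushin's inequality \cite{Dob1956}
\begin{equation}\label{eq:dob}
\spn{\bP f}\le\Lambda\spn{f},\quad f\in C(E).
\end{equation}

Given $\bP\in\bC(E)$ and $g\in C(E)$, define two operators on $C(E)$ by
\[
Tf:=g+\ln\bP e^f,\qquad Qf:=e^g\,\bP f.
\]
The MPE says that $Tw-w$ is constant. The operator $Q$ is linear and positive, and $e^{Tf}=Qe^f$. The operator $T$ is monotone and commutes with the addition of constants, so $\|Tf_1-Tf_2\|\le\|f_1-f_2\|$.

\section{A span estimate under mixing}\label{S:estimate}

Multiplication by $e^g$ cannot be controlled in the span semi-norm in general, as it does not preserve constant functions. It can be controlled on functions that take both signs. The following lemma uses the fact that this property passes backwards along the iterates of $Q$.

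\begin{lemma}\label{lm:zero}
Let $\bP\in\bC(E)$ satisfy \eqref{A.1} with $\Lambda$, and let $g\in C(E)$ satisfy $e^g\le\Lambda^{-1}$. If $f\in C(E)$, $n\ge0$, and $Q^nf$ vanishes at some point, then $\|Q^nf\|\le2\spn{f}$.
\end{lemma}

\begin{proof}
Call $u\in C(E)$ \emph{balanced} if $\inf u\le0\le\sup u$. Both $\bP$ and multiplication by $e^g$ preserve the property of having a positive infimum, and that of having a negative supremum. Thus, if $Qu$ is balanced, so are $\bP u$ and $u$. In that case $0<e^g\le\Lambda^{-1}$ gives
\[
\Lambda^{-1}\inf\bP u\le Qu\le\Lambda^{-1}\sup\bP u,
\]
and so $\spn{Qu}\le\Lambda^{-1}\spn{\bP u}\le\spn{u}$ by \eqref{eq:dob}. The function $Q^nf$ has a zero, so it is balanced and $\|Q^nf\|\le2\spn{Q^nf}$. Taking $u=Q^{n-1}f,\ldots,Qf,f$ in turn, we get $\spn{Q^nf}\le\spn{f}$.
\end{proof}

\section{Existence of MPE solutions for a fixed reward function}\label{S:main}

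We can now state and prove the corrected form of \cite[Theorem~4.1]{PitSte}.

\begin{theorem}\label{th:main}
Let $g\in C(E)$ and $\Lambda\in(0,1)$. The following are equivalent:
\begin{enumerate}
\item[(i)] the MPE has a solution for every $\bP\in\bC(E)$ satisfying \eqref{A.1} with $\Lambda$;
\item[(ii)] $g(x)>\sup g+\ln\Lambda$ for every $x\in E$;
\item[(iii)] either $\spn{g}<k(\Lambda)$, or $\spn{g}=k(\Lambda)$ and $g$ does not attain its infimum.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions (ii) and (iii) are equivalent because $\sup g+\ln\Lambda=\inf g+2(\spn{g}-k(\Lambda))$. Adding a constant to $g$ only shifts $\lambda$, so we may assume that
\begin{equation}\label{eq:norm}
\sup e^g=\Lambda^{-1}.
\end{equation}
Then (ii) says that $g>0$ everywhere.

\medskip\noindent
(ii)$\Rightarrow$(i). Let $\bP\in\bC(E)$ satisfy \eqref{A.1}, fix $z\in E$, and for $n\ge0$ set
\[
h_n:=Q^n1=e^{T^n0},\qquad d_n:=T^{n+1}0-T^n0=\ln(h_{n+1}/h_n).
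\]

First, $h_n$ grows geometrically. As $g>0$, there is $\epsilon>0$ with $\delta:=\bP(z,\{g\ge\epsilon\})-\Lambda>0$. By \eqref{A.1} we have $\bP(x,\{g\ge\epsilon\})\ge\delta$ for all $x$, so $\bP e^g\ge1+\bP g\ge\theta:=1+\epsilon\delta>1$. Hence $Qe^g\ge\theta e^g$, and
\begin{equation}\label{eq:growth}
h_{n+1}=Q^ne^g\ge\theta^ne^g\ge\theta^n.
\end{equation}

Second, fix $x,y\in E$ and let $r:=h_{n+1}(y)/h_n(y)$. The function $rh_n-h_{n+1}=Q^n(r-e^g)$ vanishes at $y$. Using $\ln t\le t-1$ and Lemma~\ref{lm:zero}, we get
\begin{equation}\label{eq:key}
d_n(y)-d_n(x)=\ln\frac{rh_n(x)}{h_{n+1}(x)}
\le\frac{rh_n(x)-h_{n+1}(x)}{h_{n+1}(x)}
\le\frac{2\spn{e^g}}{h_{n+1}(x)}.
\end{equation}
Together with \eqref{eq:growth}, this gives $\spn{d_n}\le\spn{e^g}\,\theta^{-n}$.

Finally, consider the usual relative value iterates $w_n:=T^n0-T^n0(z)$. Their increments $w_{n+1}-w_n=d_n-d_n(z)$ have summable supremum norms, so $w_n$ converges uniformly to some $w\in C(E)$. Then $d_n=Tw_n-w_n$ converges uniformly to $Tw-w$. Since $\spn{d_n}\to0$, the function $Tw-w$ is a constant $\lambda$, and $(w,\lambda)$ solves the MPE.

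\medskip\noindent
(i)$\Rightarrow$(ii). Fix any $z\in E$ and consider the kernel
\begin{equation}\label{eq:kernel}
\bP f(x):=\Lambda f(x)+(1-\Lambda)f(z).
\end{equation}
It is Feller and satisfies \eqref{A.1} with $\Lambda$, so it admits a solution $(w,\lambda)$. The MPE reads
\begin{equation}\label{eq:explicit}
e^{\lambda}=e^{g(x)}\bigl(\Lambda+(1-\Lambda)e^{w(z)-w(x)}\bigr),\quad x\in E.
\end{equation}
Taking $x=z$ gives $\lambda=g(z)$. Now use $w(z)-w(x)\ge-2\spn{w}$ and take the supremum over $x$. By \eqref{eq:norm}, we get
\begin{equation}\label{eq:nec}
e^{g(z)}\ge1+(\Lambda^{-1}-1)e^{-2\spn{w}}>1.
\end{equation}
Thus $g(z)>0$, as required.
\end{proof}

In particular, (i) is equivalent to $\spn{g}<k(\Lambda)$ whenever $g$ attains its infimum, e.g. when $E$ is compact. If $E$ has at least two points, then $\Lambda$ is the smallest constant in \eqref{A.1} for the kernel \eqref{eq:kernel}. The theorem therefore remains true if (i) is restricted to kernels whose smallest constant equals $\Lambda$.

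\section{Consequences and the critical case}\label{S:cons}

The results of this section are not needed for Theorem~\ref{th:main}. We begin with the corrected form of \cite[Theorem~4.2]{PitSte}. A kernel satisfies \emph{global minorisation} with $d\in(0,1)$ if, for some probability measure $\eta$,
\begin{equation}\tag{A.2}\label{A.2}
\bP(x,B)\ge d\,\eta(B),\quad x\in E,\ B\in\cE.
\end{equation}

\begin{corollary}
Let $g\in C(E)$ and $d\in(0,1)$. The MPE has a solution for every $\bP\in\bC(E)$ satisfying \eqref{A.2} with $d$ if and only if $g(x)>\sup g+\ln(1-d)$ for every $x\in E$.
\end{corollary}

\begin{proof}
Applying \eqref{A.2} to $B$ and $B^c$ gives $d\,\eta(B)\le\bP(x,B)\le d\,\eta(B)+1-d$. So \eqref{A.1} holds with $\Lambda=1-d$, and Theorem~\ref{th:main} gives sufficiency. The proof of necessity used only the kernels \eqref{eq:kernel}, which satisfy \eqref{A.2} with $d=1-\Lambda$ and $\eta$ the unit mass at $z$.
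\end{proof}

Next, we show what the strict inequality of \cite{PitSte} characterises for an arbitrary $g\in C(E)$.

\begin{corollary}\label{cor:uniform}
Let $g\in C(E)$ and $\Lambda\in(0,1)$. Then $\spn{g}<k(\Lambda)$ if and only if there is $M<\infty$ such that every $\bP\in\bC(E)$ satisfying \eqref{A.1} with $\Lambda$ admits an MPE solution with $\spn{w}\le M$. In this case $q:=\Lambda e^{2\spn{g}}<1$, and the solution constructed above satisfies
\begin{equation}\label{eq:rate}
\spn{w-T^n0}\le\frac{e^{2\spn{g}}-1}{2(1-q)}\,q^n,\quad n\ge0.
\end{equation}
\end{corollary}

\begin{proof}
We may again assume \eqref{eq:norm}, so that $\inf e^g=q^{-1}$. Note that $\spn{g}<k(\Lambda)$ means $q<1$. If this holds, we insert $h_{n+1}\ge q^{-n-1}$ into \eqref{eq:key} and get
\[
\spn{d_n}\le\tfrac12(\Lambda^{-1}-q^{-1})\,q^{n+1}=\tfrac12\bigl(e^{2\spn{g}}-1\bigr)q^n.
\]
Summation gives \eqref{eq:rate}, and the case $n=0$ provides $M$. Conversely, if $M$ exists, then \eqref{eq:nec} gives $q^{-1}=\inf_z e^{g(z)}\ge1+(\Lambda^{-1}-1)e^{-2M}>1$.
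\end{proof}

Thus, in the exceptional case, each kernel has a bounded solution but no bound serves all kernels. The last example shows this explicitly. It is a counterexample to the necessity part of \cite[Theorem~4.1]{PitSte} as stated there.

\begin{example}[Solvability at the critical span]
Let $E=\{1,2,\ldots\}$, $\Lambda=\frac12$ and $g(i)=\ln(1+1/i)$. Then $\spn{g}=k(\Lambda)$, yet the MPE has a solution for every kernel satisfying \eqref{A.1} with $\Lambda$. For the kernel \eqref{eq:kernel} there is a solution with $\spn{w}=\frac12\ln(z+2)$.
\end{example}

\begin{proof}
We have $\sup g=\ln2$ and $\inf g=0$, and the infimum is not attained, so Theorem~\ref{th:main} applies. For the kernel \eqref{eq:kernel}, equation \eqref{eq:explicit} is solved by
\[
\lambda=\ln\frac{z+1}{z},\qquad e^{w(i)}=\frac{z(i+1)}{(z+2)i-z}.
\]
The last expression equals $z$ at $i=1$ and decreases to $z/(z+2)$ as $i\to\infty$, which gives the stated span.
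\end{proof}

\end{document}
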